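# The Constant Term in Nonparametric Triangular Models Can Cost One Derivative per Endogenous Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newey, Powell and Vella estimate an $s$-smooth structural function of $d$ variables at the regression rate $n^{-s/(2s+d)}$, on a trimmed set and up to a constant. They ask whether the constant can be included. We show that with a mean zero structural error it cannot in general, and we find how much is lost. Let there be $m$ endogenous regressors. Suppose that the regressors and reduced form errors have a bounded, connected support and satisfy the strong density condition, and that the reduced form can be estimated uniformly at a rate faster than $n^{-s/(2s+d)}$. For $s>m$, the best exponent that is valid for all such designs is $(s-m)/(2s+d)$, the exponent for a derivative of order $m$. For $s<m$, the structural function can be unidentified although the rank condition holds. The lower bounds use a known linear reduced form and specially constructed supports, for which we obtain exact minimax rates. The loss disappears when the reduced form error is independent of instruments that shift the regressors over a ball.

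Keywords: Control Function, Rank Condition, Minimax Lower Bound, Morse–Sard Theorem.

## 1. Introduction

A control function compares individuals who have the same reduced form error and different regressors. These comparisons may be only local. A restriction on the mean of the structural error involves the whole population, so to use it the local comparisons must be linked together. This paper determines the statistical cost of linking them.

We study the model of Newey, Powell and Vella (1999), henceforth NPV, with the usual location restriction:

$$
(1.1)\qquad
\begin{aligned}
y&=g_0(x,z_1)+\varepsilon, & E[\varepsilon|u,z]&=E[\varepsilon|u]=\lambda_0(u), & E[\varepsilon]&=0,\\
x&=\Pi_0(z)+u, & E[u|z]&=0. &&
\end{aligned}
$$

Here $z=(z_1,z_2)$ is the vector of instruments, $x$ and $u$ have dimension $m$, and $v=(x,z_1)$ has dimension $d$. Let $w=(v,u)$, which has dimension $D=d+m$. Both $g_0$ and $\lambda_0$ have smoothness $s$.

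NPV give a rank condition for identification. They also show that, with enough smoothness in both steps, a series estimator has root mean-square error $n^{-s/(2s+d)}$, the optimal rate of Stone (1982). That result holds net of a constant, on a rectangle where the density of $w$ is bounded below. In their Section 4 they ask whether it extends to the constant, and note that trimming prevents the use of $E[\varepsilon]=0$.

Later rate results avoid the difficulty studied here. Su and Ullah (2008) and Mammen, Rothe and Schienle (2012) use marginal integration, which requires the regression function on a product set. Sunada (2026) attains Stone's rate with a nonseparable first stage, assuming independent instruments and a scalar regressor with convex support. His lower bound, like that of NPV, comes from a submodel that is an ordinary regression. For additive regression, the bounds of Stone (1985) and of Ferrere, Gamboa and Loubes (2026) assume a density bounded below on a cube.

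We replace the rectangle by a connected support that satisfies the strong density condition of Audibert and Tsybakov (2007). Under that condition the shape of the support has no effect on rates for ordinary regression. For the structural function we obtain the following results. The upper bounds assume a first step whose uniform error is $o_p(n^{-s/(2s+d)})$.

1. The rank condition and a connected support guarantee identification if and only if $s\ge m$.
2. For $s>m$ we construct an estimator of $g_0$, constant included, with rate $n^{-(s-m)/(2s+d)}$. No larger exponent is valid for all designs.
3. For $s\ge1$ and each $0<\kappa<\min(s,m)$, there is a fixed design with minimax rate exactly $n^{-(s-\kappa)/(2s+d+m-\kappa)}$. It has a linear reduced form and satisfies the design assumptions of NPV. Our estimator attains this rate without knowing $\kappa$.
4. The rate $n^{-s/(2s+d)}$ does extend to the constant if $u$ is independent of $z$ and the instruments shift $v$ over a ball.

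Thus the loss comes from requiring only $E[u|z]=0$, which is the generality that NPV emphasize.

Several of our tools are classical. The threshold $s=m$ comes from the theorem of Morse (1939). Our designs are built around a self-similar version of Whitney's (1935) function that is not constant on a connected set of critical points; see also Norton (1989). The bias calculation parallels Yomdin's (1983) bound on near-critical values. Alternating sums along axis-parallel paths go back to Diliberto and Straus (1951), and Jochmans and Weidner (2019) relate the precision of two-way fixed effects to the connectivity of a graph. What we add is a realization of Whitney's phenomenon within (1.1) under standard design conditions, and the matching upper and lower rates.

Section 2 treats identification. Section 3 defines the estimator and Section 4 gives its rate. Section 5 contains the lower bounds, and Section 6 treats independent instruments. All proofs are in the Appendix.

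## 2. Identification

Equation (1.1) implies

$$
(2.1)\qquad E[y|x,z]=h_0(w)=g_0(v)+\lambda_0(u),\qquad E[\lambda_0(u)]=0 .
$$

We call the distribution of $(x,z)$ the *design*. It determines $\Pi_0$, the distribution $F$ of $w$, the support $\mathcal S$ of $w$, and the support $\mathcal V$ of $v$.

Throughout, $|\cdot|$ is the maximum norm and $B(w,r)$ is the closed ball in that norm. For a function on a Euclidean space with $\lfloor s\rfloor$ continuous derivatives, $\|\cdot\|_s$ is the sum of the supremum norms of its derivatives of order at most $\lfloor s\rfloor$. When $s$ is not an integer we add the Hölder seminorms of order $s-\lfloor s\rfloor$ of the highest derivatives. The space $C^s$ consists of the functions for which this norm is finite.

The first assumption is the rank condition of NPV.

**Assumption 1:** $\Pi_0$ is differentiable, $(z,u)$ lies in the interior of its support almost surely, and $\partial\Pi_0(z)/\partial z_2$ has rank $m$ almost surely.

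The second combines connectedness with the strong density condition. Let $A\ge1$ be a constant.

**Assumption 2:** $\mathcal S$ is a connected subset of $[-A,A]^D$, $F$ has a density bounded by $A$, and $F(B(w,r))\ge r^D/A$ for all $w\in\mathcal S$ and $0<r\le1$.

The last condition rules out thin tails and cusps. Every neighborhood of a support point receives its proportionate share of the observations.

**Theorem 2.1:** *If Assumption 1 holds and the support of $u$ is connected, then $g_0$ is identified among structures in which $g$ is differentiable and $\lambda$ is $m$ times continuously differentiable on $\mathbb R^m$.*

The number of derivatives cannot be reduced.

**Theorem 2.2:** *For every $0<s<m$ there is a design satisfying Assumptions 1 and 2, with $z$ uniform on a cube and $x=z_2+u$, that has the following property. Every structure with $g_0,\lambda_0\in C^s$ is observationally equivalent to a structure with $g,\lambda\in C^s$ for which $g(v)-g_0(v)$ is not almost surely constant.*

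Theorem 2.3 of NPV asserts identification among differentiable functions under Assumption 1. Some form of connectedness is clearly intended there. For $m\ge2$, our Theorem 2.2 shows that a connected support is not enough. The step that fails is the passage from a gradient that vanishes almost surely to a constant function. Connectedness of the *interior* of the support would justify that step for continuously differentiable functions. Section 5 shows that this stronger condition does not improve the minimax rates.

The example is easiest to describe when $m=1$. The support of $u$ is an interval containing a Cantor set. When $u$ is in a gap of that set, the instrument varies over a range proportional to the length of the gap. A staircase function $\phi$ that is flat around each gap then satisfies $\phi(x)=\phi(u)$ almost surely, so it can be moved from $\lambda_0$ to $g_0$. In $m$ dimensions the gaps become tubes, the Cantor set can have any dimension $\kappa<m$, and the staircase has every order of smoothness below $\kappa$.

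## 3. Estimation

For a bandwidth $0<b\le1$, regard each grid point $e=(v_e,u_e)\in b\mathbb Z^D$ as an edge of a bipartite graph. It joins the vertex $v_e\in b\mathbb Z^d$ to the vertex $u_e\in b\mathbb Z^m$. If $e_1,\dots,e_k$ is a path from a vertex $v$ to a vertex $v'$, then $\lambda_0$ cancels from the alternating sum:

$$
(3.1)\qquad \sum_{j=1}^k(-1)^jh_0(e_j)=g_0(v')-g_0(v).
$$

Let $\mathcal E_b$ be the set of grid points within distance $b$ of $\mathcal S$. Let $N(b)$ be the diameter of the graph formed by these edges. It counts the comparisons needed to link any two parts of the population at resolution $b$.

**Lemma 3.1:** *If $\mathcal S$ is a connected subset of $[-A,A]^D$, then $N(b)\le 2(2A+3)^m\,b^{-m}$.*

The estimator is a sample version of (3.1). The first step is to compute an estimator $\hat\Pi$ from the observations on $(x,z)$ and to put $\hat w_i=(v_i,\,x_i-\hat\Pi(z_i))$.

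The second step is a local polynomial regression at each grid point. Let $p(t)$ be the vector of monomials in $t\in\mathbb R^D$ of degree less than $s$, and define

$$
I_e=\{i:|\hat w_i-e|\le3b\},\qquad p_{ie}=p\Big(\frac{\hat w_i-e}{b}\Big),\qquad \hat H_e=\frac1{nb^D}\sum_{i\in I_e}p_{ie}p_{ie}' .
$$

Fix a small constant $\tau>0$. We *retain* $e$ if the smallest eigenvalue of $\hat H_e$ is at least $\tau$ and $\#I_e\le nb^D/\tau$. For retained $e$ let

$$
\hat h_e(w)=p\Big(\frac{w-e}{b}\Big)'\hat H_e^{-1}\frac1{nb^D}\sum_{i\in I_e}p_{ie}y_i .
$$

The third step links these fits. Let $[\cdot]$ denote coordinatewise rounding to the grid, and let $v_*=[v_1]$ be the rounded value of the first observation. Given $v$, take a shortest path $e_1,\dots,e_k$ of retained edges from $v_*$ to $[v]$, and a retained edge $e$ with $v_e=[v]$. Put

$$
(3.2)\qquad
\begin{aligned}
\tilde g(v)&=\sum_{j=1}^k(-1)^j\hat h_{e_j}(e_j)+\hat h_e(v,u_e)-\hat h_e(e),\\
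\hat g(v)&=\tilde g(v)+\frac1n\sum_{i=1}^n\{y_i-\tilde g(v_i)\}.
\end{aligned}
$$

Choices are made by fixed rules that do not use $y$, and $\tilde g(v)=0$ if the required edges do not exist. The second line imposes $E[\varepsilon]=0$.

It remains to choose the bandwidth. Let $\hat N(b)$ be one plus the largest distance from $v_*$ to any $[v_i]$ in the retained graph. Let

$$
b_n=\max\{n^{-1/(2s+d)},\,n^{-1/(s+D)}\},\qquad \mathcal B_n=\{2^jb_n:j\ge0\}\cap(0,1].
$$

We use the value $\hat b\in\mathcal B_n$ that minimizes

$$
(3.3)\qquad \hat N(b)^2b^{2s}+\hat N(b)/(nb^D).
$$

The two terms bound the squared bias and the variance accumulated along a path.

## 4. Convergence Rates

We use two further conditions.

**Assumption 3:** The data are i.i.d. and satisfy (1.1), $\mathrm{Var}(y|x,z)\le A$, and $\|g_0\|_s\le A$ and $\|\lambda_0\|_s\le A$ for a known $s\ge1$.

**Assumption 4:** $\Delta_n=\max_{i\le n}|\hat\Pi(z_i)-\Pi_0(z_i)|=o_p(n^{-s/(2s+d)})$.

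Least squares satisfies Assumption 4 when the reduced form is linear and the instruments are bounded and not collinear. Spline regression satisfies it when $z$ has a density bounded above and below on a rectangle in $\mathbb R^{d_1}$ and $\Pi_0$ has smoothness $s_1$ with $s_1/d_1>s/d$. This follows from the uniform rate $(n/\log n)^{-s_1/(2s_1+d_1)}$ of Chen and Christensen (2015).

Define

$$
(4.1)\qquad r_n(\kappa)=n^{-(s-\kappa)/(2s+d+m-\kappa)} .
$$

**Theorem 4.1:** *Suppose that Assumptions 2–4 hold and that $\tau$ is below a positive constant depending only on $s$, $d$ and $A$. Suppose also that $N(b)\le A'b^{-\kappa}$ for all $0<b\le1$, where $0\le\kappa\le m$ and $\kappa<s$. Then*

$$
\int[\hat g(v)-g_0(v)]^2dF=O_p(r_n(\kappa)^2),\qquad \hat g(v)-g_0(v)=O_p(r_n(\kappa))\ \text{ for each } v\in\mathcal V .
$$

*In particular, if $s>m$, then Assumptions 2–4 alone give these conclusions with*

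$$
r_n(m)=n^{-(s-m)/(2s+d)} .
$$

*The bounds are uniform over any class of distributions that have the same constants and satisfy Assumption 4 uniformly.*

The loss here is not trimmed, and the constant term is included. Assumption 1 is not needed, because the density condition in Assumption 2 takes its place. The rate $r_n(m)$ is Stone's rate for a derivative of order $m$ of a regression function of $d$ variables.

The estimator uses a single path, and its local fits do not impose additivity. One might therefore expect that it can be much improved. The next section shows that in the worst case it cannot.

## 5. Lower Bounds

The bounds are based on the following family of designs.

**Lemma 5.1:** *For every $0<\kappa<m$ there are designs $P_1,P_2,\dots,P_\infty$, constructed in the Appendix, and a constant $A$ not depending on $k$, with these properties:*

*(i) under each $P_k$, $z$ is uniform on a cube in $\mathbb R^d$, $x=z_2+u$, and $E[u|z]=0$;*

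*(ii) each $P_k$ satisfies Assumptions 1 and 2, and $N(b)\le Ab^{-\kappa}$ for all $0<b\le1$;*

*(iii) for $k<\infty$, the support is a finite union of convex polytopes and has a connected interior.*

Suppose that the design $P_k$ is known and that

$$
y=g(v)+\lambda(u)+\eta,
$$

where $\eta$ is standard normal and independent of $(x,z)$. Let $\Theta_k$ be the set of pairs $(g,\lambda)$ with $\|g\|_s\le1$, $\|\lambda\|_s\le1$ and $E[\lambda(u)]=0$.

Let $\bar v=(-2,0,\dots,0)$, which is interior to $\mathcal V$ in each design. Let $\ell(f)$ be any one of the three losses

$$
|f(\bar v)|,\qquad \{E[f(v)^2]\}^{1/2},\qquad \{\mathrm{Var}(f(v))\}^{1/2}.
$$

**Theorem 5.2:** *Let $s\ge1$ and $0<\kappa<m$. If $s>\kappa$, there are $c>0$ and integers $k_n=O(\log n)$ such that, for all $n\ge2$ and all $k_n\le k\le\infty$,*

$$
\inf_{\check g}\ \sup_{(g,\lambda)\in\Theta_k}\mathrm{Prob}\big(\ell(\check g-g)\ge c\,r_n(\kappa)\big)\ge\frac14,
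$$

*where the infimum is over all estimators. If $s<\kappa$, the same statement holds with $r_n(\kappa)$ replaced by $1$.*

For $s>\kappa$, Theorems 4.1 and 5.2 show that $r_n(\kappa)$ is the exact minimax rate for the fixed design $P_\infty$. Letting $\kappa$ approach $m$ shows that the exponent in the second part of Theorem 4.1 is the best possible.

**Corollary 5.3:** *Let $s\ge m$ and $a>(s-m)/(2s+d)$. There is a fixed design satisfying Assumptions 1 and 2, with $x=z_2+u$, for which no estimator has $\ell(\check g-g)=O_p(n^{-a})$ uniformly over the structures satisfying Assumption 3.*

The rate has a simple interpretation. At resolution $b$ the support has about $b^{-\kappa}$ narrow passages, one after another. In each of them a step of height $b^s$ can be added to $g$ and subtracted from $\lambda$. This changes the regression function only on a set of probability $b^D$. All the steps together are undetectable when $nb^{2s+D-\kappa}$ is small, and they add up to $b^{s-\kappa}$.

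These designs answer the question of NPV under their own design assumptions. A small cube $\mathcal W$ around the point with $v=\bar v$ and $u=x$ lies inside the support, and the density of $w$ is bounded below on it. For integer $s>2d$, their Theorem 4.2 therefore gives the rate $n^{-s/(2s+d)}$ on $\mathcal W$, net of a constant. The two structural functions used to prove our Theorem 5.2 differ on $\mathcal W$ *only* by a constant. Hence that one number is polynomially harder to estimate than the whole shape of $g_0$ on $\mathcal W$. For example, when $d=m=1$ and $s=3$, the exponent is $3/7$ for the shape, while the best exponent guaranteed for the constant is $2/7$.

A different normalization would not remove the problem. The third loss is unaffected by constants, and it obeys the same bound once the trimming is removed.

Nor does the problem depend on having a fractal support. For finite $k$ the supports are polyhedral with connected interior, and $g_0$ is identified for every $s\ge1$. Over this family the minimax rate is still $r_n(\kappa)$ when $s>\kappa$. When $1\le s<\kappa$ there is no uniformly consistent estimator.

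Two limitations should be noted. These are worst-case results, and they do not say that a given application has a slow rate. Also, the constant $A$ in Lemma 5.1 depends on $\kappa$. We have shown that fixed designs come arbitrarily close to the exponent $(s-m)/(2s+d)$, but not that a single design attains it.

## 6. Independent Instruments

In the designs above, the range of the instrument given $u$ becomes arbitrarily short. Independence excludes this, and then the answer to the question of NPV is positive.

**Theorem 6.1:** *Suppose that Assumptions 3 and 4 hold, $|w|\le A$, and the support of $u$ is connected. Suppose also that $u$ is independent of $z$, and that $(\Pi_0(z),z_1)$ has a density that is bounded away from zero on some ball. Then there is an estimator $\check g$ with*

$$
\int[\check g(v)-g_0(v)]^2dF=O_p(n^{-2s/(2s+d)}).
$$

*For each fixed design this holds uniformly over the structures satisfying Assumption 3.*

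No relation between $s$ and $m$ is required here, and the support of $u$ may be as irregular as in Section 5.

## Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, $b$ or $k$.

Call the passage from $w\in\mathcal S$ to $w'\in\mathcal S$ a *move* if $v=v'$, or $u=u'$, or $|w-w'|\le b/2$.

**Lemma A1:** *If any two points of $\mathcal S$ can be joined by finitely many moves, then the graph $\mathcal E_b$ is connected. If $J$ moves always suffice, then $N(b)\le2J+5$.*

Proof: For $w\in\mathcal S$ we have $[w]\in\mathcal E_b$. After a move of either of the first two kinds, the edges $[w]$ and $[w']$ share a vertex. After a move of the third kind they are joined by the edge $([v],[u'])$, which is within $b$ of $w$. Any $e\in\mathcal E_b$ is within $b$ of some $w\in\mathcal S$, and is joined to $[w]$ by $(v_e,[u])\in\mathcal E_b$. So a chain of $J$ moves places any two given edges in a connected subgraph with at most $2J+5$ edges. QED.

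**Proof of Lemma 3.1:** Any two points of a connected set can be joined by finitely many steps of length at most $b/2$ within the set. So the graph is connected. It has at most $(2A/b+3)^m$ vertices of type $u$. A shortest path visits each of these at most once, and each of its edges has such a vertex as an endpoint. QED.

**Proof of Theorem 2.1:** Let $\delta(v)$ and $\gamma(u)$ be the differences between the components of two observationally equivalent structures. By (2.1) and continuity,

$$
\delta(\Pi_0(z)+u,z_1)+\gamma(u)=0
$$

on the support of $(z,u)$. As in NPV, differentiating in $z_2$ at interior points gives $\partial\delta/\partial x=0$ almost surely, and differentiating in $u$ then gives $\nabla\gamma(u)=0$ almost surely. By continuity, $\nabla\gamma=0$ on the whole support of $u$.

The theorem of Morse (1939) states that the critical values of an $m$ times continuously differentiable real function on $\mathbb R^m$ have Lebesgue measure zero. The image under $\gamma$ of the support of $u$ is therefore a connected null set, hence a point. Since $E[\gamma(u)]=0$, both $\gamma$ and $\delta$ vanish almost surely. QED.

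**Construction of the staircase functions.** Fix $0<\kappa<m$. Let

$$
M=2^m,\qquad \rho=M^{-1/\kappa}<\tfrac12,\qquad Q=[-1,1]^m,\qquad \iota=(1,0,\dots,0)\in\mathbb R^m .
$$

Let $S_1,\dots,S_M$ be the maps $u\mapsto q+\rho u$ with $q\in\{-\frac12,\frac12\}^m$. The cubes $S_jQ$ are disjoint and lie in the interior of $Q$.

There is a simple polygonal path from $-\iota$ to $\iota$ that is interior to $Q$ except at its ends, and that meets each $S_jQ$ exactly in the segment from $S_j(-\iota)$ to $S_j\iota$, traversed in that direction. For $m=1$ take $[-1,1]$. For $m\ge2$, list $\{-\frac12,\frac12\}^{m-1}$ as $q_1,\dots,q_{M/2}$ so that consecutive points differ in one coordinate. Put $\bar q_i=(q_i+q_{i+1})/2$, fix $t\in(\frac12+\rho,1)$, and join in order

$$
-\iota,\ (-t,q_1),\ (t,q_1),\ (t,\bar q_1),\ (-t,\bar q_1),\ (-t,q_2),\ (t,q_2),\ \dots,\ (t,q_{M/2}),\ \iota .
$$

The return segments miss the cubes because each $\bar q_i$ has a zero coordinate.

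Number the cubes in the order visited. Deleting the open segments inside them leaves disjoint closed arcs $\Gamma_0,\dots,\Gamma_M$.

Let $\phi_0:\mathbb R^m\to[0,1]$ be a smooth function of the first coordinate, equal to $0$ when that coordinate is at most $-\frac12$ and to $1$ when it is at least $\frac12$. Consider the prescriptions

- $\phi_0$ on the complement of the interior of $Q$;
- $j/M$ on $\Gamma_j$;
- $(j-1+\phi_0\circ S_j^{-1})/M$ on $S_jQ$.

Two of these closed sets can meet only at an endpoint of an arc, and near that point the two formulas agree. The formulas therefore define a smooth function on a neighborhood of the union of the sets. Multiplying by a cutoff gives a smooth $\phi_1:\mathbb R^m\to[0,1]$ that obeys each formula on a neighborhood of the corresponding set.

Let $\psi=\phi_1-\phi_0$. Choose $\theta>0$ so that $\psi$ vanishes outside $Q^-=(1-\theta)Q$ and every $S_jQ$ is interior to $Q^-$. Then choose $0<\xi<\min(\theta,\frac14)$ so small that, with $Q^+=(1+2\xi)Q$:

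(a) the sets $S_jQ^+$ are disjoint subsets of $Q^-$, and $\phi_1=(j-1+\phi_0\circ S_j^{-1})/M$ on $S_jQ^+$;

(b) $\phi_1=j/M$ on $\Gamma_j+2\xi Q$, and this set meets none of the sets $S_iQ^-$.

For a word $\omega=(j_1,\dots,j_l)$, write $|\omega|=l$ for its *level* and let $S_\omega=S_{j_1}\circ\dots\circ S_{j_l}$. The empty word has level zero and gives the identity map. For $1\le k\le\infty$ define

$$
\text{(A.1)}\qquad \phi_k=\phi_0+\sum_{0\le l<k}M^{-l}\sum_{|\omega|=l}\psi\circ S_\omega^{-1}.
$$

Finally let $U_\pm=\pm2\iota+Q$ and $U=U_-\cup U_+$.

**Lemma A2:** *The functions $\phi_k$ have the following properties.*

*(i) $0\le\phi_k\le1$, with $\phi_k=0$ on $U_-+\xi Q$ and $\phi_k=1$ on $U_++\xi Q$.*

*(ii) If $|\omega|<k$, then $\phi_k$ is constant on each $S_\omega(\Gamma_j+2\xi Q)$. If $|\omega|=k$, its oscillation on $S_\omega Q^+$ is at most $M^{-k}$.*

*(iii) If $s<\kappa$, then $\|\phi_k\|_s\le C$ for all $k\le\infty$. If $s>\kappa$, then $\|\phi_k\|_s\le C\rho^{-k(s-\kappa)}$ for all $k<\infty$.*

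Proof: By (a), the sets $S_\omega Q^+$ of a given level are disjoint. Induction on $l=|\omega|$, using (a), shows that on $S_\omega Q^+$,

$$
\text{(A.2)}\qquad \phi_l=t_\omega+M^{-l}\phi_0\circ S_\omega^{-1},\qquad \phi_{l+1}=t_\omega+M^{-l}\phi_1\circ S_\omega^{-1},
$$

where $t_\emptyset=0$ and $t_{\omega j}=t_\omega+(j-1)M^{-l-1}$. Outside these sets $\phi_{l+1}=\phi_l$. Since $0\le t_\omega\le1-M^{-l}$, we get $0\le\phi_k\le1$. The sets $U_\pm+\xi Q$ miss $Q^-$, so $\phi_k=\phi_0$ there. This proves (i).

The oscillation bound in (ii) follows from (A.2). By (A.2) and (b), $\phi_{l+1}$ is constant on $S_\omega(\Gamma_j+2\xi Q)\subset S_\omega Q^+$. All later terms in (A.1) are supported in the sets $S_{\omega'}Q^-$ of level $l+1$. Such a set misses $S_\omega(\Gamma_j+2\xi Q)$, by (b) if $\omega'$ extends $\omega$ and by disjointness otherwise. This proves (ii).

The summands of level $l$ in (A.1) have disjoint supports. So the derivatives of order $j$ of the level $l$ term are bounded by $C_jM^{-l}\rho^{-lj}$. Interpolating between consecutive integers bounds its $C^s$ norm by $CM^{-l}\rho^{-ls}=C\rho^{l(\kappa-s)}$. Summing over $l$ gives (iii). QED.

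**Construction of the designs.** Let $Z=[-\xi,\xi]^d$. In the space of $(z,u)$ define two *blocks* $Z\times U_\pm$, and define *tubes* and *cells* by

$$
T_{\omega j}=\rho^{|\omega|}Z\times S_\omega(\Gamma_j+\xi Q),\qquad K_\omega=\rho^{|\omega|}Z\times S_\omega((1+\xi)Q).
$$

The cell $K_\omega$ contains the tubes $T_{\omega j}$ and the cells $K_{\omega j}$. For finite $k$, let $G_k$ be the union of the tubes of level less than $k$ and the cells of level $k$. These compact sets decrease with $k$. Their intersection $G_\infty$ is the union of all the tubes and a subset of $\{z=0\}$.

Let $a_k(z)$ and $\mu_k(z)$ be the integrals of $1$ and of $u$ over $\{u:(z,u)\in G_k\}$. Both are bounded uniformly in $z$ and $k$. Let $\Sigma=\int_Uuu'\,du$. Under $P_k$ the instrument $z$ is uniform on $Z$, $x=z_2+u$, and $u$ has conditional density

$$
\text{(A.3)}\qquad f(u|z)=\alpha\,1\{(z,u)\in G_k\}+1\{u\in U\}\left[\frac{1-\alpha a_k(z)}{\mathrm{vol}(U)}-\alpha\,\mu_k(z)'\Sigma^{-1}u\right].
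$$

We fix $\alpha>0$, not depending on $k$, so small that the term in brackets lies between $1/(2\,\mathrm{vol}(U))$ and $2/\mathrm{vol}(U)$ on $U$. Each block then has probability at least $\frac14$.

**Proof of Lemma 5.1:** Since $\int_Uu\,du=0$, the density (A.3) integrates to one and has mean zero. This gives (i).

The density of $(z,u)$ is bounded above and below on $G_k^*=G_k\cup(Z\times U)$, uniformly in $k$, and is zero elsewhere. The map from $(z,u)$ to $w$ is a fixed linear bijection, so Assumption 2 can be checked in the $(z,u)$ coordinates.

*Connectedness.* For finite $k$, the arcs $S_\omega\Gamma_j$ with $|\omega|<k$ and the segments $S_\omega[-\iota,\iota]$ with $|\omega|=k$ form a path from $-\iota$ to $\iota$. Placed at $z=0$, this path is covered by the interiors of the tubes and cells that make up $G_k$. Each of these interiors is connected, is dense in its tube or cell, and meets the path. The interiors of the blocks meet their union near the ends of the path. Hence $G_k^*$ and its interior are connected, which gives (iii). The set $G_\infty^*$ is a decreasing intersection of compact connected sets, so it is connected as well.

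*Probabilities of balls.* Take a point of $G_k^*$ and $0<r\le1$. Let $l$ be the least integer with $4\rho^l\le r$, so that $\rho^l>\rho r/4$.

Suppose first that the point lies in a block, or in a tube or cell of level at most $l$ that is one of the constituents of $G_k$. That set is a union of cubes of side at least $2\xi\rho^l$. So the ball of radius $r$ meets it in volume at least $(\xi\rho^l)^D$.

Otherwise $k>l$ and the point lies in some $K_\omega$ of level $l$. This cell has diameter at most $r$, and it contains the tube $T_{\omega0}\subset G_k$. That tube has volume at least $(\xi\rho^l)^D$.

In both cases the ball has probability at least $cr^D$. Thus $G_k^*$ is the support and Assumption 2 holds. The boundary of $G_k^*$ lies in countably many hyperplanes, so Assumption 1 holds.

*Diameter.* Consider a tube of level $l$. Any of its points $(z,u)$ is one move from $(0,u)$. If $u$ and $u'$ are in its $u$-section and $|u-u'|\le\xi\rho^l$, then the sequence

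$$
(z_1,z_2,u):\qquad (0,0,u)\ \to\ (0,u-u',u')\ \to\ (0,0,u')
$$

consists of two moves within the tube. The first preserves $v$ and the second preserves the reduced form error. The central arc of the tube has length at most $C\rho^l$. So any two points of the tube are joined by at most $C$ moves, whatever its level. The same holds for the blocks and for the cells of level $k$.

Given $b$, let $l$ be the first level at which cells have diameter at most $b/2$ in the $w$ coordinates. Then $M^l=\rho^{-\kappa l}\le Cb^{-\kappa}$. Put $l'=\min(l,k)$. The support is the union of the blocks, the tubes of level less than $l'$, and the sets $K_\omega\cap G_k$ with $|\omega|=l'$.

These are at most $CM^l$ closed sets, and within each of them $C$ moves suffice. Their union is connected, so any two are linked by a chain of distinct sets in which consecutive sets intersect. Lemma A1 now gives $N(b)\le Cb^{-\kappa}$. QED.

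**Lemma A3:** *Under $P_\infty$, $\phi_\infty(x)=\phi_\infty(u)$ almost surely. Under $P_k$, for each finite $l$ with $1\le l\le k$,*

$$
E[\{\phi_l(x)-\phi_l(u)\}^2]\le C\rho^{l(D+\kappa)} .
$$

Proof: On a block, both $x$ and $u$ lie in $U_\pm+\xi Q$. On $T_{\omega j}$ both lie in $S_\omega(\Gamma_j+2\xi Q)$, and on $K_\omega$ both lie in $S_\omega Q^+$. Under $P_\infty$ the blocks and tubes have probability one, so Lemma A2 gives the first claim.

For the second claim, note that $G_k\subset G_l$. By Lemma A2, $\phi_l(x)-\phi_l(u)$ vanishes on the support outside the cells of level $l$, and is at most $M^{-l}$ in absolute value on those cells. The cells have total probability at most $CM^l\rho^{lD}$, and $M^{-l}=\rho^{l\kappa}$. QED.

**Proof of Theorem 2.2:** Take $s<\kappa<m$ and the design $P_\infty$. By Lemma A2, $\phi_\infty\in C^s$. Let $\bar\phi=E[\phi_\infty(u)]$. Replace $g_0(v)$ by $g_0(v)+\phi_\infty(x)-\bar\phi$, and replace $\varepsilon$ by $\varepsilon-\phi_\infty(u)+\bar\phi$. The restrictions in (1.1) are preserved, and by Lemma A3 the value of $y$ is unchanged. The change in $g_0$ takes different values on the two blocks. QED.

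**Proof of Theorem 5.2:** Suppose first that $s>\kappa$. Let $l=k_n$ be the least integer with $n\rho^{l(2s+D-\kappa)}\le1$. Put $\beta=c_0\rho^{l(s-\kappa)}$ for a small constant $c_0$, so that $\beta\ge c\,r_n(\kappa)$.

Fix $k\ge l$ and let $\bar\phi=E[\phi_l(u)]$ under $P_k$. We compare the pair $(0,0)$ with the pair

$$
g(v)=\beta\{\phi_l(x)-\bar\phi\},\qquad \lambda(u)=-\beta\{\phi_l(u)-\bar\phi\}.
$$

By Lemma A2, both pairs belong to $\Theta_k$ if $c_0$ is small. By Lemma A3, the Kullback–Leibler divergence between the two distributions of the sample is

$$
\frac n2\beta^2E[\{\phi_l(x)-\phi_l(u)\}^2]\le Cc_0^2\,n\rho^{l(2s+D-\kappa)}\le\frac12
$$

for small $c_0$. By Pinsker's inequality their total variation distance is at most $\frac12$.

The function $g$ equals $-\beta\bar\phi$ on one block and $\beta(1-\bar\phi)$ on the other. Each block has probability at least $\frac14$, so $\bar\phi\ge\frac14$. Hence $|g(\bar v)|\ge\beta/4$ and $E[g(v)^2]\ge\mathrm{Var}(g(v))\ge\beta^2/8$. Thus $\ell(g)\ge\beta/4$ for each of the three losses.

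Since $\ell$ is a seminorm, the events $\{\ell(\check g)<\beta/8\}$ and $\{\ell(\check g-g)<\beta/8\}$ are disjoint. Their probabilities under the respective hypotheses therefore sum to at most $\frac32$. Under one of the hypotheses the loss is at least $\beta/8$ with probability at least $\frac14$.

If $s<\kappa$, take $\beta=c_0$, let $k_n$ be the least $l$ with $n\rho^{l(D+\kappa)}\le1$, and repeat the argument. QED.

**Proof of Corollary 5.3:** The exponent in (4.1) tends to $(s-m)/(2s+d)$ as $\kappa\uparrow m$. Choose $\kappa<m$ for which it is less than $a$, and apply Theorem 5.2 with $k=\infty$. QED.

We now turn to the upper bounds. Let $X$ denote all the observations on $(x,z)$.

**Lemma A4:** *Under Assumptions 2–4, with $\tau$ small enough, there are events determined by $X$, with probability tending to one, on which the following hold for all $b\in\mathcal B_n$:*

*(i) $\Delta_n\le b^s$;*

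*(ii) every edge of $\mathcal E_b$ is retained;*

*(iii) $\hat N(b)\le N(b)+1$, and for every $v\in\mathcal V$ the distance from $v_*$ to $[v]$ in the retained graph is at most $\hat N(b)+1$.*

Proof: There is $\sigma>0$ such that, for every vector $\gamma$ of unit Euclidean length,

$$
\mathrm{vol}\{t\in[-2,2]^D:|p(t)'\gamma|\le\sigma\}\le1/(2A^2).
$$

Otherwise a limit of such vectors would give a nonzero polynomial whose zero set has positive volume.

For $e\in\mathcal E_b$ let

$$
H_e=b^{-D}E\Big[1\{|w-e|\le2b\}\,p\Big(\frac{w-e}b\Big)p\Big(\frac{w-e}b\Big)'\Big].
$$

This is the integral of $pp'$ against a measure on $[-2,2]^D$ with density at most $A$. The measure has mass at least $1/A$, because $B(e,2b)$ contains a ball of radius $b$ centered in $\mathcal S$. Hence the smallest eigenvalue of $H_e$ is at least $\sigma^2/(2A)$.

Consider the following statements.

- For each $e\in\mathcal E_b$, the sample analogue of $H_e$ based on the true $w_i$ has smallest eigenvalue at least $\sigma^2/(4A)$.
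- For each $e\in\mathcal E_b$, at most $2A8^Dnb^D$ of the $w_i$ lie in $B(e,4b)$.
- Each ball of radius $b/4$ centered at a point of a fixed maximal $b/4$-separated subset of $\mathcal S$ contains some $w_i$.

By Bernstein's inequality, the statement for any one grid point or ball fails with probability at most $C\exp(-cnb^D)$. The number of statements over all $b\in\mathcal B_n$ is polynomial in $n$, and $nb^D\ge n^{s/(s+D)}$. So all of them hold with probability tending to one.

By Assumption 4, for any fixed $c_1\in(0,1]$ we may also suppose that $\Delta_n\le c_1b_n^s$. Then $\Delta_n\le c_1b^s\le c_1b$, which gives (i).

The set $I_e$ now includes every $i$ with $|w_i-e|\le2b$, and includes only $i$ with $|w_i-e|\le4b$. Replacing $w_i$ by $\hat w_i$ in the arguments of $p$ changes the sample analogue of $H_e$ by at most $Cc_1$. The remaining terms of $\hat H_e$ are positive semidefinite. Taking $c_1$ and $\tau$ small gives (ii), and (ii) gives $\hat N(b)\le N(b)+1$.

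Finally, let $w=(v,u)\in\mathcal S$. By the third statement, some $w_i$ is within $b/2$ of $w$. Both $([v],[u])$ and $([v_i],[u])$ then belong to $\mathcal E_b$. So $[v]$ is within two edges of $[v_i]$, which completes (iii). QED.

**Proof of Theorem 4.1:** Condition on $X$ in the event of Lemma A4. This fixes $b=\hat b$, the retained edges and the paths. The errors $\eta_i=y_i-h_0(w_i)$ are conditionally independent, with mean zero and variance at most $A$.

For a retained $e$ and $|w-e|\le b$, write $\hat h_e(w)=\sum_{i\in I_e}L_{ie}(w)y_i$. The retention rule gives $|L_{ie}(w)|\le C/(nb^D)$, and so

$$
\sum_i|L_{ie}(w)|\le C,\qquad \sum_iL_{ie}(w)^2\le C/(nb^D).
$$

The weights reproduce polynomials of degree less than $s$ from their values at the $\hat w_i$. The Taylor polynomial of $h_0$ at $e$ has error at most $Cb^s$ on $B(e,3b)$. Also $|h_0(w_i)-h_0(\hat w_i)|\le C\Delta_n\le Cb^s$. Therefore

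$$
\text{(A.4)}\qquad \Big|\hat h_e(w)-h_0(w)-\sum_{i\in I_e}L_{ie}(w)\eta_i\Big|\le Cb^s .
$$

This holds for every retained edge, whether or not it belongs to $\mathcal E_b$.

For $v\in\mathcal V$ let $R(v)=\tilde g(v)-g_0(v)+g_0(v_*)$. By (3.1), $R(v)$ would be zero if each $\hat h$ in (3.2) were replaced by $h_0$. There are at most $\hat N(b)+3$ terms in $\tilde g(v)$. By (A.4), the conditional mean of $R(v)$ is at most $C\hat N(b)b^s$ in absolute value.

The edges of a shortest path are distinct, and each observation belongs to at most $7^D$ of the sets $I_e$. So each $\eta_i$ enters at most $7^D+2$ terms. By the Cauchy–Schwarz inequality, the conditional variance of $R(v)$ is at most $C\hat N(b)/(nb^D)$.

Since $\hat b$ minimizes (3.3) and $\hat N\le2N$, it follows that

$$
\sup_{v\in\mathcal V}E[R(v)^2|X]\le C\min_{b\in\mathcal B_n}\Big\{N(b)^2b^{2s}+\frac{N(b)}{nb^D}\Big\}.
$$

Because $\kappa\le m$ and $\kappa<s$, the number $n^{-1/(2s+D-\kappa)}$ lies in $[b_n,1]$. It is therefore within a factor of two of a member of $\mathcal B_n$. At that member the expression in braces is at most $Cr_n(\kappa)^2$.

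Finally,

$$
\hat g(v)-g_0(v)=R(v)-\frac1n\sum_iR(v_i)+\frac1n\sum_i\varepsilon_i .
$$

By Jensen's inequality the second term has conditional mean square at most $Cr_n(\kappa)^2$. The last term is $O_p(n^{-1/2})$, and $n^{-1/2}\le r_n(\kappa)$. Both conclusions follow from Markov's inequality, after integrating over $v$ for the first. Every bound used is uniform in the stated sense. The case $\kappa=m$ follows from Lemma 3.1. QED.

**Proof of Theorem 6.1:** Here constants may depend on the design. We first show that, for all bounded measurable $\delta$ and $\gamma$,

$$
\text{(A.5)}\qquad \mathrm{Var}(\gamma(u))\le C\,E[\{\delta(v)+\gamma(u)\}^2].
$$

Let the density of $q=(\Pi_0(z),z_1)$ be bounded below on $B(q_0,2r)$. Cover the support of $u$ by finitely many open balls $O_j$ of radius $r$, with centers $o_j$ in the support. We have $v=q+(u,0)$, with $q$ independent of $u$. So for $u\in O_j$ the conditional density of $v$ is bounded below on $V_j=B(q_0+(o_j,0),r)$. With $\gamma_j=E[\gamma(u)|u\in O_j]$, this gives

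$$
\begin{aligned}
E[\{\delta(v)+\gamma(u)\}^2]&\ge c\int_{V_j}E[1\{u\in O_j\}\{\delta(t)+\gamma(u)\}^2]\,dt\\
&\ge c\,E[1\{u\in O_j\}\{\gamma(u)-\gamma_j\}^2].
\end{aligned}
$$

If $O_j\cap O_{j'}$ meets the support, it has positive probability. In that case $(\gamma_j-\gamma_{j'})^2\le CE[\{\delta(v)+\gamma(u)\}^2]$. By connectedness, any two of the balls are linked by a chain of such overlaps. This proves (A.5).

Let $\zeta_n=n^{-s/(2s+d)}$. Partition $[-2A,2A]^d$ and $[-2A,2A]^m$ into cubes with side of order $n^{-1/(2s+d)}$. Regress $y_i$ on additive piecewise polynomials of degree less than $s$ in $v_i$ and in $\hat u_i=x_i-\hat\Pi(z_i)$. There are $O(n\zeta_n^2)$ regressors, and on the event $\Delta_n\le A$ their span approximates the values $h_0(w_i)$ to within $C(\zeta_n+\Delta_n)$. The fitted values $\hat y_i$ come from an orthogonal projection determined by $X$, so

$$
\frac1n\sum_i\{\hat y_i-h_0(w_i)\}^2=O_p(\zeta_n^2).
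$$

A ball of $C^s$, restricted to a bounded cube in $\mathbb R^d$, has a $\zeta$-net in the supremum norm of log cardinality at most $C\zeta^{-d/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Since $m\le d$, the pairs with $\|g\|_s\le A$ and $\|\lambda\|_s\le A$ contain a $\zeta_n$-net $\mathcal N$ on the above cubes with $\log\#\mathcal N\le Cn\zeta_n^2$.

Let $(\bar g,\bar\lambda)\in\mathcal N$ minimize $\sum_i\{\hat y_i-g(v_i)-\lambda(\hat u_i)\}^2$, and put $\bar h=\bar g+\bar\lambda$. The members of $\mathcal N$ are uniformly Lipschitz, so the triangle inequality gives

$$
\frac1n\sum_i\{\bar h(w_i)-h_0(w_i)\}^2=O_p(\zeta_n^2).
$$

Now apply Bernstein's and Hoeffding's inequalities with a union bound. With probability tending to one, every $(g,\lambda)\in\mathcal N$ satisfies, with $h=g+\lambda$,

$$
\int(h-h_0)^2dF\le\frac2n\sum_i\{h(w_i)-h_0(w_i)\}^2+C\zeta_n^2,\qquad \Big|\frac1n\sum_i\lambda(u_i)-\int\lambda\,dF\Big|\le C\zeta_n .
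$$

Hence $\int(\bar h-h_0)^2dF=O_p(\zeta_n^2)$. Apply (A.5) with $\delta=\bar g-g_0$ and $\gamma=\bar\lambda-\lambda_0$. Since $\int\lambda_0\,dF=0$, the function $\bar g+\int\bar\lambda\,dF$ is within $O_p(\zeta_n)$ of $g_0$ in $L^2(F)$. The estimator

$$
\check g=\bar g+\frac1n\sum_i\bar\lambda(\hat u_i)
$$

differs from that function by $O_p(\zeta_n+\Delta_n)=O_p(\zeta_n)$. QED.

## References

Audibert, J.-Y. and A.B. Tsybakov (2007): "Fast Learning Rates for Plug-in Classifiers," *Annals of Statistics* 35, 608–633.

Chen, X. and T.M. Christensen (2015): "Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions," *Journal of Econometrics* 188, 447–465.

Diliberto, S.P. and E.G. Straus (1951): "On the Approximation of a Function of Several Variables by the Sum of Functions of Fewer Variables," *Pacific Journal of Mathematics* 1, 195–210.

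Ferrere, B., F. Gamboa and J.-M. Loubes (2026): "Minimax Additive Regression under Unknown Dependent Designs," arXiv:2609.39212.

Jochmans, K. and M. Weidner (2019): "Fixed-Effect Regressions on Network Data," *Econometrica* 87, 1543–1560.

Mammen, E., C. Rothe and M. Schienle (2012): "Nonparametric Regression with Nonparametrically Generated Covariates," *Annals of Statistics* 40, 1132–1170.

Morse, A.P. (1939): "The Behavior of a Function on Its Critical Set," *Annals of Mathematics* 40, 62–70.

Newey, W.K., J.L. Powell and F. Vella (1999): "Nonparametric Estimation of Triangular Simultaneous Equations Models," *Econometrica* 67, 565–603. Statements and numbering are cited from MIT Working Paper 98-16.

Norton, A. (1989): "Functions Not Constant on Fractal Quasi-Arcs of Critical Points," *Proceedings of the American Mathematical Society* 106, 397–405.

Stone, C.J. (1982): "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics* 10, 1040–1053.

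Stone, C.J. (1985): "Additive Regression and Other Nonparametric Models," *Annals of Statistics* 13, 689–705.

Su, L. and A. Ullah (2008): "Local Polynomial Estimation of Nonparametric Simultaneous Equations Models," *Journal of Econometrics* 144, 193–218.

Sunada, K. (2026): "Closed-Form Estimation and Uniform Inference in Additively Separable Triangular Models with a Nonseparable First Stage," arXiv:2608.22605.

van der Vaart, A.W. and J.A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer, New York.

Whitney, H. (1935): "A Function Not Constant on a Connected Set of Critical Points," *Duke Mathematical Journal* 1, 514–517.

Yomdin, Y. (1983): "The Geometry of Critical and Near-Critical Values of Differentiable Mappings," *Mathematische Annalen* 264, 495–515.
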